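# Ridge-Regularized ADMM for Nonlinear Matrix Decompositions Can Stall Away from Stationarity under Large and Growing Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Awari, Gillis and Vandaele proved that a ridge-regularized alternating direction method of multipliers (ADMM) finds stationary points of the nonlinear matrix decomposition $X\approx f(WH)$ when the loss is smooth and the penalty is large and fixed. They left nonsmooth models and varying penalties open. We show that, for six of their twelve models, the theorem does not extend even up to an error that vanishes as the penalty grows. For the Modulus model with the $\ell_1$ norm, we construct a rank-two instance, with a suitable ridge parameter, whose only stationary point is $W=H=0$. From the default initialization, the product $WH$ nevertheless stays within 1% of $X$ forever. This holds for every penalty sequence that remains above a prescribed floor and is at most halved at each iteration. With special initializations, we obtain counterexamples for ReLU and MinMax with the $\ell_1$ norm. We also treat all three nonlinearities with the Frobenius norm, for every positive ridge parameter and large fixed or slowly growing penalties.

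## 1. Introduction

A nonlinear matrix decomposition (NMD) approximates a data matrix $X$ by $f(WH)$, where $W$ has $r$ columns, $H$ has $r$ rows, and $f$ acts entrywise [2]. Awari, Gillis and Vandaele [1] gave one ADMM scheme for four nonlinearities and three losses. Their analysis concerns the problem

$$\min_{W,H,T}\ \ell(T)+\frac\mu2\big(\|W\|_F^2+\|H\|_F^2\big)\quad\text{subject to}\quad T=WH,\tag{1}$$

with a fixed $\mu>0$. If $\ell\ge0$ has a Lipschitz gradient and the penalty $\rho$ is fixed and large, every limit point is stationary [1, Theorem S1]. None of their twelve models satisfies this smoothness assumption.

We consider $\ell(T)=\|X-f(T)\|_1$ and $\ell(T)=\frac12\|X-f(T)\|_F^2$. The nonlinearity is the Modulus $f(t)=|t|$, the ReLU $f(t)=\max(0,t)$, or the MinMax function $f(t)=\min(b,\max(0,t))$ with $b$ large.

**Contributions.** We prove lower bounds on the distance to stationarity that do not depend on the penalty.

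- For Modulus with the $\ell_1$ norm, a single instance defeats all penalty sequences with
$$\rho_k\ge\rho_{\min},\qquad \rho_{k+1}\ge\rho_k/2,\tag{2}$$
starting from the default initialization (Theorem 1). Here $\rho_{\min}>0$ is arbitrary, and $X$ and $\mu$ are then chosen. Condition (2) covers all nondecreasing sequences above the floor, and the adaptive rule of [1] with that floor.
- A copy of this instance works for ReLU and MinMax, with a symmetric initialization and suitable tie-breaking (Corollary 1).
- For the Frobenius norm and every $\mu>0$, matrices of size at most $4\times4$ defeat all large fixed or slowly growing penalties, from suitable initializations. For small $\mu$ and a suitable $\rho_0$, they also defeat the adaptive rule without a floor (Theorem 2).

These results concern the iteration analyzed in [1], in exact arithmetic. The implementation in [1] uses a ridge that depends on the iterates, which we do not study. Our constants are not optimized.

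**Outline.** Section 2 reviews earlier work and Section 3 motivates the construction. Section 4 describes one iteration in rank two. Sections 5 and 6 treat the two losses. Three proofs are deferred to the supplementary material.

## 2. Background on nonsmooth ADMM

Standard analyses of nonconvex ADMM use a smooth last block to control the multiplier, under linear [3] or multiaffine [4] constraints. Wang, Yin and Zeng [3] showed that a nonsmooth last block can cause oscillations for every fixed penalty. Recently, Lin, Yang, Chen and Ma [5] replaced smoothness by a subtransversality condition. They also gave an example, violating that condition, in which one initialization fails for all large fixed penalties.

These are the closest counterexamples we know. In both, the primal residual does not vanish, but it is $O(1/\rho)$ because the multipliers are bounded. Other examples rely on hard constraints [6, 7] or on the failure of a range condition [4, Theorem 4.6]. Neither feature is present in (1).

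Growing penalties are a known remedy. For convex robust PCA, every nondecreasing sequence with $\sum1/\rho_k=\infty$ gives convergence, while a finite sum can cause stalling [8, Theorems 2 and 3]. Yuan [9] combines a growing penalty with smoothing for linearly constrained nonconvex problems. For linear low-rank models, a formulation of type (1) was used by Cabral et al. [10].

## 3. Motivations

The construction is guided by three observations.

a) The examples of [3, 5] leave two natural repairs open. One could accept an error that vanishes as $\rho\to\infty$, or let $\rho_k\to\infty$ with $\sum1/\rho_k=\infty$. We rule out both.

b) The ridge can drive one component of $WH$ towards zero. At a kink of $f$, this *spare component* can instead keep oscillating with amplitude $O(1/\rho)$. The factor updates invert matrices that have an eigenvalue of the same order. The oscillation therefore biases the leading component by an amount independent of $\rho$. This resembles the counterexample to Adam in [11], where a preconditioner is correlated with an oscillating gradient.

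c) To cover adaptive rules, we use estimates that hold even when an adversary picks each $\rho_k$.

## 4. ADMM for rank-two NMD

We call $(W,H)$ *stationary* if there is $\Lambda\in-\partial\ell(WH)$ with
$$\Lambda H^\top=\mu W,\qquad W^\top\Lambda=\mu H,$$
where $\partial$ is the entrywise Clarke subdifferential. Every local minimizer is stationary. Let $\mathcal S$ be the closed set of products $A=WH$ of stationary pairs.

Stationarity gives $W^\top W=HH^\top$, hence $H^\top H=(A^\top A)^{1/2}$. Since $\Lambda H^\top H=\mu A$, we obtain
$$\Lambda v=\mu u,\qquad \langle\Lambda,A\rangle=\mu\|A\|_*=\mu\|W\|_F^2=\mu\|H\|_F^2,\tag{3}$$
for every singular pair $(u,v)$ of $A$ with nonzero singular value.

Put $\eta=\mu/\rho_k$, $\lambda=\Lambda/\mu$ and $Z=T+\eta\lambda$. A superscript $+$ denotes the next iterate. The iteration of [1, Section S4] reads

$$
\begin{aligned}
W^+&=ZH^\top(HH^\top+\eta I)^{-1},\\
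H^+&=(W^{+\top}W^++\eta I)^{-1}W^{+\top}Z,\qquad G:=(Z-W^+H^+)/\eta,\\
T^+&\in\arg\min_Y\ \tfrac{\eta}{\mu}\ell(Y)+\tfrac12\|Y-(T-\eta G)\|_F^2,\\
\lambda^+&=G+(T^+-T)/\eta .
\end{aligned}\tag{4}
$$

In particular, $\Lambda^+\in-\partial\ell(T^+)$. Unless stated otherwise, identical scalar subproblems for $T$ receive identical answers. The *default initialization* is $T=X$, $\Lambda=0$, with balanced factors from the truncated SVD of $X$.

### 4.1 Updating factors $W$ and $H$

Suppose that all matrices are $2\times2$, and let $|\cdot|$ be the Euclidean norm. Write
$$Ze_1=\sigma u,\qquad Ze_2=yu+zu^\perp,\qquad H^\top H=\begin{pmatrix}q&q\xi\\q\xi&q\xi^2+h\end{pmatrix},$$
where $\sigma>0$, $|u|=1$ and $u^\perp=(-u_2,u_1)$. Thus $(\sigma,q)$ describes the leading component and $(z,h)$ the spare one. Define
$$\gamma=\frac q\sigma,\quad w=\frac{z^2h}{(h+\eta)^2},\quad \nu=\frac w{w+\eta},\quad m=y-\sigma\xi,\quad \beta=\frac{m\nu}z .$$

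**Lemma 1 (One sweep over the factors).** *Fix $B\ge1$. Suppose that $\eta,|y|,\sigma|\xi|\le B|z|$ and that $h/|z|,\gamma\in[1/B,B]$. If $\delta=|z|/\sigma$ is small enough, then, with constants depending only on $B$,*

$$Ge_1=\gamma(u-\beta u^\perp)+O(\delta),\qquad Ge_2=\frac z{w+\eta}\,u^\perp+O(\delta),\tag{5}$$

$$h^+=\nu^2\frac{(h+\eta)^2}h+O(\eta\delta),\qquad \sigma\xi^+=y-\nu^2m+O(\eta\delta),\tag{6}$$

$$q^+-q=\eta\Big(2-2|Ge_1|^2-\gamma^2\beta^2\frac{1-\nu}\nu+O(\delta)\Big).\tag{7}$$

*Moreover, $W^+W^{+\top}=(\sigma/\gamma)uu^\top+O(|z|)$.*

The proof is in Supplementary S1. Equation (7) is the source of the bias. By (3), stationarity requires a normalized multiplier of length one in the leading direction. When $q$ is steady, the term in $\beta^2$ forces the average of $|Ge_1|^2$ below one.

### 4.2 Updating an entry of $T$ at a kink

In Section 5, the spare component follows a scalar recursion, up to small errors. Fix $x\in[0.98,0.99]$ and let
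$$\mathcal C_\eta=\big\{(\tau,h):\ \tau\ge0.49\eta,\ \ \max(\tau,\eta)/6\le h\le1.45\tau\big\}.$$
For $(\tau,h)\in\mathcal C_\eta$, put $\bar z=\tau+x\eta$, and let $\bar w,\bar\nu$ be the values of $w,\nu$ at $z=\bar z$. Define
$$g=\frac{\bar z}{\bar w+\eta},\quad a=\bar\nu\bar z=\bar z-\eta g,\quad \bar h=ag,\quad \bar\tau=|\tau-\eta g|+x\eta=\max(a,2x\eta-a).$$
We use the energy
$$L(\tau,h)=\frac12\Big(h+\frac{\tau^2}h\Big)-x\tau=(1-x)\tau+\frac{(h-\tau)^2}{2h},$$
which satisfies $0\le L\le4\tau$ on $\mathcal C_\eta$.

**Lemma 2 (Scalar recursion).** *For $(\tau,h)\in\mathcal C_\eta$:*

1. *$1/6\le g\le1.45$, $\ \bar\nu\ge1/5$ and $\bar\tau\ge0.4\bar z$.*
2. *$\bar h\ge0.34\eta$ and $\bar\tau/6+\eta/100\le\bar h\le1.45\bar\tau-\eta/100$.*
3. *$L(a,\bar h)\le L(\tau,h)-10^{-6}\eta$.*

The proof is in Supplementary S2.

## 5. Nonconvergence with the $\ell_1$ norm

We first treat Modulus. Multiplying $X,T$ by $\alpha>0$, the factors by $\sqrt\alpha$, and all penalties by $1/\alpha$ maps runs to runs. We may therefore assume $\rho_{\min}=\mu$. Condition (2) becomes $\eta\le1$ and $\eta^+\le2\eta$.

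### 5.1 The data matrix

Let $c_0\in(0,1]$ be the absolute constant of Lemma 5 below. Set $K=\lceil120/c_0\rceil$ and $\varepsilon=c_0/7200$, and take a prime $P\in(40K,80K)$. Next choose a large integer $N$ and put
$$\kappa=(NP^2+1)^{-1/2},\quad \omega=(\sqrt{1-\kappa^2},\kappa),\quad N'=\lfloor0.97N\rfloor,\quad d=\kappa^{-4}.$$
Then choose $\sigma_0$ large and put $\theta=K\kappa\sigma_0$. Finally, choose $p=P^{j+1}$ large and put
$$\mu=\frac{p\sqrt{N+P^{-2}}}{1-\varepsilon\kappa^2},\qquad x=\frac{p\sqrt{N'}}\mu\in[0.98,0.99].$$

In this section, $c$ and $C$ are positive absolute constants, while $O(\cdot)$ may depend on $K$. The notation $o(\cdot)$ refers to $\sigma_0\to\infty$ with $N$ fixed. All estimates are uniform in $p$, the iteration and the penalty sequence.

Index the rows and columns of a matrix $\Pi\in\{0,1\}^{p\times p}$ by $\mathbb Z_P^j\times\mathbb Z_P$. Its entry at $((\mathbf a,a_0),(\mathbf b,b_0))$ is 1 when
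$$\langle\mathbf a,\mathbf b\rangle+a_0+b_0\in\{0,\dots,(P-1)/2\}\pmod P.$$
Every row and column has density $\vartheta=(P+1)/(2P)$. Let $J$ denote an all-ones matrix. The standard Fourier expansion writes $\Pi-\vartheta J$ as a combination of $P-1$ character matrices of norm $\sqrt{Pp}$, with coefficients of modulus at most 1. Hence $\|\Pi-\vartheta J\|_2\le P^{3/2}\sqrt p$.

With row blocks of sizes $Np,p$ and column blocks of sizes $p,N'p$, define
$$X=\begin{pmatrix}\dfrac{\sigma_0}{p\sqrt N}J&0\\[3mm]\dfrac\theta p\,\Pi&\dfrac d{p\sqrt{N'}}J\end{pmatrix}.$$
Let $\Xi_{ij}=1$ if $X_{ij}>0$ and $\Xi_{ij}=-1$ otherwise, and put $Q(A)=\sum_{ij}\Xi_{ij}|A_{ij}|$.

**Lemma 3 (Unique stationary point).** *We have $Q(A)<\mu\|A\|_*$ for all $A\ne0$. Consequently, $(0,0)$ is the only stationary point, and it is the global minimizer.*

*Proof.* Write $A=WH$ with $\|W\|_F\|H\|_F=\|A\|_*$, and let $h_j$ be the columns of $H$. Put
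$$f_i=\max_{|v|\le1}\sum_j\Xi_{ij}|\langle v,h_j\rangle|.$$
Then $Q(A)\le\|W\|_F(\sum f_i^2)^{1/2}$. Since $\mu^2\ge p^2(N+(1+2\varepsilon)/P^2)$, it suffices to show
$$\sum_if_i^2\le p^2\big(N+(1+\varepsilon)/P^2\big)\|H\|_F^2.\tag{8}$$

Let $v_*$ maximize the sum for the top rows over unit vectors. Set
$$S=p^{-1/2}\sum_{j\le p}|\langle v_*,h_j\rangle|,\quad R=p^{-1/2}\sum_{j>p}|\langle v_*,h_j\rangle|,\quad Y^2=\sum_{j>p}|h_j|^2 .$$
The top rows have $f_i=\sqrt p\max(0,S-R)$. If $R>S$, they contribute nothing. Each bottom row has $f_i^2\le(N'+1)p\|H\|_F^2$, so (8) holds in this case.

Assume $R\le S$. For $j\le p$, write $h_j=\pm p^{-1/2}Sv_*+r_j$, using the sign of $\langle v_*,h_j\rangle$. With $\Delta^2=\sum|r_j|^2$, we have $\|H\|_F^2=S^2+\Delta^2+Y^2$. A bottom row satisfies $\sum_{j\le p}\Xi_{ij}=p/P$. Splitting $v$ along $v_*$ and its orthogonal complement gives, for such a row,
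$$f_i\le\sqrt p\Big(\Delta+R+\sqrt{S^2/P^2+N'Y^2}\Big).$$
For $N\ge2(1+1/\varepsilon)$, it follows that
$$p^{-2}\sum_i f_i^2\le N(S-R)^2+N(\Delta^2+R^2)+(1+\varepsilon)(S^2/P^2+N'Y^2).$$
This proves (8), because $(S-R)^2+R^2\le S^2$ and $(1+\varepsilon)N'\le N$.

Every $\Lambda\in-\partial\ell(A)$ satisfies $\langle\Lambda,A\rangle\le Q(A)$. By (3), a stationary pair must vanish. The objective is coercive in $(W,H)$, so this pair is its minimizer. ∎

### 5.2 Reduction to $2\times2$ matrices

Let the two columns of $U$, respectively $V$, be the normalized indicators of the row, respectively column, blocks. Then
$$X=U\begin{pmatrix}\sigma_0&0\\\vartheta\theta&d\end{pmatrix}V^\top+E,\qquad U^\top E=0,\quad EV=0,\quad\|E\|_F\le\theta .$$
For large $p$ we have $\|E\|_2<d/2$, so the first term is the rank-two truncated SVD of $X$.

From the default initialization, $WH$ remains constant on each block. The matrices $T$ and $\Lambda$ remain constant on three blocks, and on the ones and the zeros of $\Pi$ in the fourth. Indeed, each block of $Z$ then has constant row and column sums, so the factor updates preserve the ranges of $U$ and $V$.

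We now write $W,H,T,\lambda$ for $U^\top W$, $HV$, $U^\top TV$, $U^\top\lambda V$. These $2\times2$ matrices obey the factor and multiplier formulas in (4). With $t=Te_1$, the update of $T$ has three properties.

**(R1)** Let $\varsigma^+$ be the sign of $T_{22}-\eta G_{22}$, with either sign allowed at zero. Then
$$T_{22}^+=T_{22}-\eta G_{22}+x\eta\varsigma^+,\qquad\lambda^+_{22}=x\varsigma^+,$$
provided this value satisfies $|T_{22}^+|\le d$. This follows by minimizing with the minorant $X_{ij}-|\cdot|$ of the loss, which is exact on $[-X_{ij},X_{ij}]$.

**(R2)** If $T_{12}=0$ and $|G_{12}|\le1$, then $T_{12}^+=0$ and $\lambda_{12}^+=G_{12}$. This is soft thresholding at level $x\sqrt N\eta$.

**(R3)** Always $|\lambda_{11}|\le1$ and $|\lambda_{21}|\le P\kappa$. Let $(\theta_1,\theta_2)=(\sigma_0,\theta)$ and suppose $|Ge_1|\le2$.

- If $10<t_i<\theta_i-10$, then $\lambda_{i1}^+=(1-\varepsilon\kappa^2)\omega_i$.
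- If $t_1>\theta_1+10$, then $\lambda^+_{11}<0$.
- If $t_2>\theta_2+10$, then $\lambda_{21}^+=-(1-\varepsilon\kappa^2)P\kappa$.

To verify (R3), note that the original multipliers lie in $[-1,1]$. Thus each original entry of $T^+$ is within $2/\rho$ of the corresponding entry of $W^+H^+$. After multiplication by the square root of the number of entries in its block, it is within 5 of $t_i$. This identifies the linear piece of the loss on which it lies. Summing the multipliers $\pm1$ gives the stated values.

### 5.3 The spare component keeps oscillating

Put
$$s=t_2/|t|,\qquad\tau=|T_{22}|,\qquad\varsigma=\operatorname{sign}T_{22},\qquad\zeta=|t|\xi .$$
Call an iteration a *flip* if $\varsigma^+=-\varsigma$. We will show that the run never leaves the box

$$0.995\sigma_0\le t_1\le\sigma_0+20,\quad \frac{\kappa\sigma_0}{50}\le t_2\le\theta+20,\quad 0.99\sigma_0\le q\le1.005\sigma_0.\tag{B}$$

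In this box, $\kappa/60\le s\le1.01K\kappa$ and $0.98\le\gamma\le1.02$.

Initially, $H^\top H=(T^\top T)^{1/2}$ is a multiple of $T^\top T+(\det T)I$. This gives
$$q=\sigma(1+o(1)),\qquad\zeta=sd(1+o(1)),\qquad h=d(1+O(\kappa^2)).$$
So (B) holds initially, and the initial energy is $L^0=(1-x)d+O(1)$.

**Lemma 4 (Invariant region).** *If (B) holds up to iteration $k$, then up to iteration $k+1$,*
$$(\tau,h)\in\mathcal C_\eta,\quad\tau\le d,\quad L\le L^0,\quad T_{12}=0,\quad|\lambda_{12}|\le1.46s,\quad|\zeta|\le20s\tau,$$
*and $\lambda_{22}=x\varsigma$ except at iteration 0. Up to iteration $k$, a flip has $\bar z\le2.5\eta$ and $L^+\le10\eta$, and every other iteration has $L^+\le L-c\eta$.*

*Proof.* The invariants hold initially. Assume that they and (B) hold at the current iteration. We have $u=t/|t|+o(1)$ and $\eta\le\bar z/1.47$. From $Z=T+\eta\lambda$ we obtain
$$z=\varsigma\bar z(1+O(\kappa^2)),\qquad \frac{s\bar z}{200}\le\varsigma y\le2s\bar z,\qquad|\beta|\le23s.\tag{9}$$
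The middle estimate uses $1.46/1.47<0.994$. At iteration 0, the missing term $x\eta$ is absorbed because $d=\kappa^{-4}$.

Lemma 1 now applies with $\delta=o(1)$. The relative error between $w$ and $\bar w$ is $O(\kappa^2)$, and $1-\bar\nu=\eta g/\bar z$. Hence $\nu=\bar\nu+O(\kappa^2\eta/\bar z)$. Since $(h+\eta)^2/h=O(\bar z)$, (5) and (6) give
$$G_{22}=\varsigma g+O(\kappa^2),\quad|G_{12}|\le(1.45+O(\kappa^2))s,\quad|G_{21}|\le25s,\quad h^+=\bar h+O(\kappa^2\eta).\tag{10}$$
Also $s^+=s+o(\eta)$. Rule (R2) therefore preserves the conditions on $T_{12}$ and $\lambda_{12}$.

The value proposed in (R1) has modulus $\bar\tau+O(\kappa^2\eta)\le\tau+3$. If $\tau\ge d-3$, then $L\le L^0$ forces $h/\tau=1+O(\kappa^2)$. In that case $g=1+O(\kappa^2)$ and the modulus decreases. Thus (R1) always applies, and
$$\tau^+=\bar\tau+O(\kappa^2\eta),\qquad x\eta\le\tau^+\le d .$$
The margins in Lemma 2(2), together with $\eta^+\le2\eta$, yield $(\tau^+,h^+)\in\mathcal C_{\eta^+}$.

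By (6) and (9),
$$|\zeta^+|\le20s\nu^2\tau+s\eta\big(4g+O(\kappa^2)\big).$$
Since $\bar\nu\tau\le\bar\tau$, we also have
$$\tau^+-\nu^2\tau\ge(1-\bar\nu)\bar\tau-O(\kappa^2\eta)\ge\eta\big(0.4g-O(\kappa^2)\big).$$
Therefore $|\zeta^+|\le20s\tau^+-s\eta/2\le20s^+\tau^+$.

At a flip, $\tau\le1.46\eta$. So $\bar z,\tau^+\le2.5\eta$ and $L^+\le10\eta\le L^0$. Otherwise, $\tau^+=a+O(\kappa^2\eta)$. The gradient of $L$ is bounded when $h/\tau$ is bounded above and below, so Lemma 2(3) gives $L^+\le L-10^{-6}\eta/2$. ∎

For a set $I$ of iterations, write $|I|=\sum_{k\in I}\eta_k$. A *window* is an interval of iterations with $d^2\le|I|\le d^2+1$. While (B) holds, $t$ and $q$ change by $O(\eta)$ per iteration. Hence $s$, $u$ and $\gamma$ vary by $o(1)$ on a window. Define
$$\Gamma=\frac12|Ge_1-\omega|^2+\frac14\gamma^2\beta^2\frac{1-\nu}\nu\ \ge0 .$$

**Lemma 5 (Persistent bias).** *There is an absolute constant $c_0\in(0,1]$ with the following property. If (B) holds up to the end of a window $I$, then*
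$$\sum_I\eta\Gamma\ge c_0s^2|I|,$$
*where $s$ is taken at the start of $I$.*

*Proof.* Let $I_f\subset I$ be the set of flips. Summing the energy estimates of Lemma 4 gives
$$c(|I|-|I_f|)\le4d+10|I_f|.$$
Since $|I|\ge d^2$, we get $|I_f|\ge c|I|$.

Put $\psi=\varsigma\zeta$. We have $\zeta=y-m+o(\eta)$ and $\zeta^+=y-\nu^2m+o(\eta)$. Therefore
$$\psi^+-\psi=\begin{cases}\varsigma(1-\nu^2)m+o(\eta)&\text{without a flip},\\-2\varsigma y+\varsigma(1+\nu^2)m+o(\eta)&\text{at a flip}.\end{cases}$$
In both cases the term containing $m$ is at most $C\eta|\beta|$. Indeed, $\nu\ge c$ and $(1-\nu)|z|\le C\eta$ always, and $|z|\le C\eta$ at a flip. Summing, and using (9) and $|\psi|\le21sd$, we obtain
$$C\sum_I\eta|\beta|\ge\frac{s|I_f|}{100}-42sd-o(1)\ge cs|I| .$$
By Cauchy–Schwarz, $\sum_I\eta\beta^2\ge cs^2|I|$.

Let $\beta_0=-\langle u^\perp,\omega\rangle/\gamma$ at the start of $I$, and set
$$\mathcal E=\sum_I\eta(\beta-\beta_0)^2+\sum_{I_f}\eta\beta^2 .$$
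Project $Ge_1-\omega$ on $u^\perp$ using (5), and note that $1-\nu\ge c$ at a flip. This gives $\sum_I\eta\Gamma\ge c\mathcal E-o(1)$. Finally, $\beta_0^2|I_f|\le2\mathcal E$, so
$$cs^2|I|\le\sum_I\eta\beta^2\le2\mathcal E+2\beta_0^2|I|\le C\mathcal E .$$
The constants $c,C$ do not depend on $K$, which only affects how small $\kappa$ must be. ∎

### 5.4 Nonconvergence for Modulus

**Theorem 1.** *For every $\rho_{\min}>0$, there are a nonzero matrix $X\ge0$ and a ridge parameter $\mu>0$ such that Modulus with the $\ell_1$ norm and $r=2$ has the following properties.*

1. *The only stationary point is the global minimizer $W=H=0$.*
2. *For every penalty sequence satisfying (2), the iterates of (4) from the default initialization are bounded, and*
$$\|W^kH^k-X\|_F\le\tfrac1{100}\|X\|_F\qquad\text{for all }k .$$

*Proof.* Part 1 is Lemma 3. For part 2, assume (B) up to iteration $k$. We prove it at iteration $k+1$. Each of $t_1,t_2,q$ changes by at most 3 per iteration.

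*Bounds on $q$.* By (7), $q^+-q=\eta(2-2\gamma^2+O(\kappa^2))$. Thus $q$ decreases when $q\ge1.0025\sigma_0$ and increases when $q\le0.9925\sigma_0$.

*Bounds on $t_2$ and upper bound on $t_1$.* Use $t^+-t=\eta(\lambda^+-G)e_1$, together with (R3) and (10).

- If $t_2\le\kappa\sigma_0/40$, then $|G_{21}|\le0.65\kappa$, so $t_2$ increases.
- If $t_2>\theta+10$, then $\lambda_{21}^+\le-39K\kappa$ and $|G_{21}|\le26K\kappa$, so $t_2$ decreases.
- If $t_1>\sigma_0+10$, then $t_1$ decreases because $G_{11}>0$.

*Lower bound on $t_1$.* Consider the potential $\Phi=\langle\omega,t\rangle-q/4$. Completing a square with (7) gives
$$\Phi^+-\Phi=\eta\big(\langle\omega,\lambda^+e_1\rangle-1+\Gamma+o(1)\big).\tag{11}$$
We claim that $\Phi$ increases over any window on which $t_1<\sigma_0-10$.

If $t_2<\theta-10$ throughout the window, then $\langle\omega,\lambda^+e_1\rangle-1=-\varepsilon\kappa^2$. By Lemma 5, the average of $\Gamma$ is at least $c_0\kappa^2/3600=2\varepsilon\kappa^2$.

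Otherwise, $s\ge0.9K\kappa$ throughout the window, and
$$\langle\omega,\lambda^+e_1\rangle-1\ge-(P+2)\kappa^2\ge-82K\kappa^2.$$
The average of $\Gamma$ is now at least $0.81c_0K^2\kappa^2\ge97K\kappa^2$. This proves the claim.

Let $k_0\le k$ be the last iteration with $t_1\ge\sigma_0-10$. Split the iterations $k_0+1,\dots,k$ into windows and a remainder of length less than $d^2$. Then $\Phi^{k+1}\ge\Phi^{k_0}-O(d^2)$. The bounds already proved for $q$ and $t_2$ give
$$t_1^{k+1}\ge\sigma_0-\tfrac14(0.015\sigma_0)-O(\kappa^2\sigma_0)-O(d^2)\ge0.995\sigma_0 .$$

Hence (B) holds forever, and Lemmas 1 and 4 bound the iterates. In the original coordinates,
$$\|W^kH^k-X\|_F\le0.005\sigma_0+O(\kappa\sigma_0)\le\sigma_0/100\le\|X\|_F/100.\qquad∎$$

Every entry of $T^{k+1}-W^{k+1}H^{k+1}$ has modulus at most $2/\rho_k$. When $\rho_k\to\infty$, all limit points are therefore feasible, yet none is stationary.

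### 5.5 ReLU and MinMax

The identity $|t|=\max(0,t)+\max(0,-t)$ transfers the example to the other two nonlinearities.

**Corollary 1.** *Take $X,\mu$ as in Theorem 1 and let $\tilde X=\begin{pmatrix}X&X\\X&X\end{pmatrix}$. Consider ReLU, or MinMax with $b$ large enough, with the $\ell_1$ norm and $r=2$. There are one initialization and a constant $c_1>0$ such that every sequence satisfying (2) admits a bounded run with*
$$\operatorname{dist}(W^kH^k,\mathcal S)\ge c_1\qquad\text{for all }k.$$
*The only choice involved in the run is the breaking of ties in the update of $T$.*

*Proof.* Consider iterates of the form
$$\tilde W=\begin{pmatrix}W\\-W\end{pmatrix},\quad\tilde H=(H,\,-H),\quad\tilde T=\begin{pmatrix}T_+&T_-\\T_-&T_+\end{pmatrix},\quad\tilde\Lambda=\begin{pmatrix}\Lambda_+&\Lambda_-\\\Lambda_-&\Lambda_+\end{pmatrix}.$$
Start with the default factors of $X$, with $T_\pm=\pm X$ and $\Lambda_\pm=\Xi/2$. The variables $W$, $H$, $T=(T_+-T_-)/2$ and $\Lambda=\Lambda_+-\Lambda_-$ obey the factor and multiplier formulas in (4), with $\eta=\mu/(2\rho)$.

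In the second block column, we maintain $T_\pm=\pm T$ and $\Lambda_\pm=(\Xi\pm\Lambda)/2$. Indeed, $\max(0,t)=(|t|+t)/2$, and the offset $\Xi/2$ cancels the linear term. The two subproblems are then mirror images of the Modulus subproblem with penalty $2\rho$, as long as the proviso in (R1) holds. Breaking ties in mirrored fashion gives (R1) and (R2).

In the first block column, the verification of (R3) applies with 7 in place of 5. It shows that $T_-<0$, so $\Lambda_-=0$ after the first iteration, and that $\Lambda_+$ takes the values listed in (R3). The proof of Theorem 1 used only (R1)–(R3). Hence the products remain in the compact set
$$\left\{\tilde A=\begin{pmatrix}A&-A\\-A&A\end{pmatrix}:\ \|A-X\|_F\le\|X\|_F/100\right\}.$$
On this set, every $\tilde\Lambda\in-\partial\ell(\tilde A)$ satisfies
$$\langle\tilde\Lambda,\tilde A\rangle\le2Q(A)<2\mu\|A\|_*=\mu\|\tilde A\|_*.$$
By (3), the set is disjoint from the closed set $\mathcal S$. For MinMax, take $b$ above all entries in this set and all candidate minimizers of the subproblems, which are uniformly bounded. ∎

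## 6. Nonconvergence with the Frobenius norm

The instance of Section 5 is large, and so is its ridge parameter. With the Frobenius norm, the same bias appears for small matrices and every $\mu>0$, for a narrower class of penalties.

The adaptive rule of [1] compares the norms of the residuals
$$R=T^+-W^+H^+,\qquad D=\rho W^{+\top}(T^+-T).$$
It doubles or halves $\rho$ only when one norm exceeds ten times the other.

**Theorem 2.** *There are absolute constants $\kappa\in(0,1)$ and $\sigma_0,\rho_*,c_2>0$ with the following property. Let $\mu>0$, $r=2$ and*
$$X=\mu\begin{pmatrix}\sigma_0\sqrt{1-\kappa^2}&0\\\sigma_0\kappa&1/2\end{pmatrix}.$$
*With the Frobenius norm, consider Modulus on $X$, or ReLU or MinMax with $b\ge2\mu\sigma_0$ on $\begin{pmatrix}X&X\\X&X\end{pmatrix}$.*

1. *For every $\rho_0\ge\rho_*$, there is an initialization such that, for every sequence with $0\le\rho_{k+1}-\rho_k\le1/4$, the iterates of (4) are bounded and*
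$$\operatorname{dist}(W^kH^k,\mathcal S)\ge c_2\mu\qquad\text{for all }k\ge1 .$$
*For Modulus, this holds on an open set of initializations.*
2. *For every sufficiently small $\mu$, there is $\rho_0\ge\rho_*$ for which the adaptive rule never changes $\rho$ along this run.*

The proof is in Supplementary S3. All sequences in part 1 satisfy $\sum1/\rho_k=\infty$, so the failure is not caused by summable step sizes.

## 7. Conclusion

For ReLU, MinMax and Modulus, with the $\ell_1$ or the Frobenius norm, the convergence theorem of [1] has no general nonsmooth counterpart. Large or slowly growing penalties do not restore even approximate stationarity. The obstruction is the term in $\beta^2$ in (7), through which a vanishing component changes the effective regularization of the leading one. A guarantee for these models must therefore add assumptions or modify the iteration.

Our examples do not cover the component-wise square or the KL divergence. For ReLU and MinMax, they rely on symmetric initializations, and we do not know whether the failure persists from generic ones.

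---

# Supplementary Material

## S1. Updates of $W$ and $H$: proof of Lemma 1

Let $M=H^\top H$. Scaling $Z$, $M$ and $\eta$ by a common factor leaves $G$ unchanged, so assume $|z|=1$. We work in the left basis $(u,u^\perp)$. From (4),
$$W^+W^{+\top}=Z(M+2\eta I+\eta^2M^{-1})^{-1}Z^\top,\quad G=(W^+W^{+\top}+\eta I)^{-1}Z,\quad H^+=W^{+\top}G .$$

Parametrize $M+2\eta I+\eta^2M^{-1}$ by $(q',\xi',h')$, in the same way as $M$. We have $\xi,1/q=O(\delta)$ and
$$M^{-1}=\frac{e_1e_1^\top}q+\frac1h\begin{pmatrix}-\xi\\1\end{pmatrix}\begin{pmatrix}-\xi\\1\end{pmatrix}^{\!\top}.$$
It follows that
$$q'=q+2\eta+O(\eta\delta),\quad\sigma\xi'=\sigma\xi+O(\eta\delta),\quad h'=\frac{(h+\eta)^2}h+O(\eta\delta^2).$$
Up to a right orthogonal factor, which affects neither $G$ nor $M^+$,
$$W^+=\begin{pmatrix}\sqrt n&a_1\\0&a_2\end{pmatrix},\qquad n=\frac{\sigma^2}{q'},\quad a_1=\frac{m'}{\sqrt{h'}},\quad a_2=\frac z{\sqrt{h'}},\quad m'=y-\sigma\xi'.$$
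This proves the statement about $W^+W^{+\top}$.

Put $w'=a_2^2$ and $\nu'=w'/(w'+\eta)$. Then $m',w',\nu'$ differ from $m,w,\nu$ by $O(\eta\delta)$, and $1-\nu'=O(\eta)$. Let
$$D_1=n+\eta+a_1^2(1-\nu'),\qquad D_2=n+a_1^2(1-\nu')^2 .$$
Solving the $2\times2$ system for $G$ gives exactly
$$G_{11}=\frac\sigma{D_1},\quad G_{21}=-\frac{m'\nu'}zG_{11},\quad G_{12}=\frac{y-m'\nu'}{D_1},\quad G_{22}=\frac{z-a_1a_2G_{12}}{w'+\eta}.$$
This proves (5).

The two rows of $H^+$ are
$$\sqrt n\,(G_{11},G_{12})\qquad\text{and}\qquad a_1(1-\nu')(G_{11},G_{12})+\Big(0,\frac{a_2z}{w'+\eta}\Big).$$
Hence
$$q^+=\frac{\sigma^2D_2}{D_1^2},\qquad\sigma\xi^+=y-m'\nu'+m'\nu'(1-\nu')\frac{D_1}{D_2},\qquad h^+=\frac n{D_2}\,\frac{w'z^2}{(w'+\eta)^2}.$$
Both $D_1/n$ and $D_2/n$ equal $1+O(\eta\delta)$, which proves (6). Expanding $q^+$ to first order gives
$$q^+=q+2\eta-\gamma^2\big(2\eta+a_1^2(1-\nu'^2)\big)+O(\eta\delta).$$
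Finally, $a_1^2(1-\nu')=\eta m'^2\nu'/z^2=\eta\beta^2/\nu+O(\eta\delta)$ and $|Ge_1|^2=\gamma^2(1+\beta^2)+O(\delta)$. Substituting proves (7). ∎

## S2. The scalar recursion: proof of Lemma 2

By homogeneity, take $\eta=1$. Write $z=\bar z\ge1.47$ and $\varphi=h+2+1/h\ge4$. Then
$$\bar w=\frac{z^2}\varphi,\qquad g=\frac{z\varphi}{\varphi+z^2},\qquad\frac1{\bar h}=\frac1\varphi+\frac2{z^2}+\frac\varphi{z^4},$$
and $g$ increases with $\varphi$.

**Case $h\le6$.** Here $\varphi\le49/6$. Thus $g\le\sqrt\varphi/2<1.43$, $\bar w>1/4$ and $1/\bar h<2.93$.

**Case $h>6$.** Here $z>5$ and $\varphi\le\varphi_1:=1.45z+0.75\le2z$. Thus $\bar w,\bar h>1$, and
$$1.45-g\ge\frac{1.45\varphi_1-0.75z}{\varphi_1+z^2}\ge\frac{0.6}z .$$

In both cases $\varphi\ge\varphi_0:=z/6+1$, and $\varphi_0\le z$. Therefore
$$g-\frac16\ge\frac{z-\varphi_0/6}{\varphi_0+z^2}\ge\frac5{12z}.$$
Also $\bar\tau\ge\max(z-1.45,\,0.98)\ge0.4z$. This proves part 1 and $\bar h\ge0.34$.

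Since $a\le\bar\tau$, we have $1.45\bar\tau-\bar h\ge(1.45-g)\bar\tau\ge0.01$. If $\bar\tau=a$, then $\bar h-\bar\tau/6=(g-1/6)\bar\tau\ge1/6$. Otherwise, $\bar\tau\le1.98$ and $\bar h-\bar\tau/6\ge0.01$. This proves part 2.

For part 3, consider
$$\tfrac12(r^2+v^2)+\tfrac12(z-rv)^2=L(rv,v^2)+\tfrac12(rv-\tau)^2+\text{const}.$$
Start at $v_0=\sqrt h$, $r_0=\tau/v_0$, and minimize exactly in $r$, then in $v$. The result satisfies $r_1v_1=a$ and $v_1^2=\bar h$. Put $\alpha_1=v_0(r_1-r_0)$ and $\alpha_2=r_1(v_1-v_0)$. The two quadratic minimizations give
$$L(\tau,h)-L(a,\bar h)\ge\tfrac12\big(\alpha_1^2+\alpha_2^2+(v_1-v_0)^2\big),\qquad\frac{v_1}{v_0}=(x-\alpha_1)(x-\alpha_1-\alpha_2).$$
Suppose that the decrease is less than $10^{-6}$. Then $|\alpha_1|,|\alpha_2|,|v_1-v_0|<0.0015$, so $v_1/v_0\le0.993^2<0.99$. But $v_0\ge1/\sqrt6$ gives $v_1/v_0>0.996$, a contradiction. ∎

## S3. The Frobenius norm: proof of Theorem 2

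By scaling, assume $\mu=1$. Then $\eta=1/\rho$ and $\eta^+=\eta+O(\eta^2)$. We choose $\kappa$ small, then $\sigma_0$ and $\rho_*$ large. Here $o(\cdot)$ refers to $\sigma_0,\rho_*\to\infty$ with $\kappa$ fixed. We keep the notation $\omega,t,s,\tau,\varsigma$ of Section 5.

For Modulus, put $\alpha=1$. For ReLU, put $\alpha=1/2$ and use the block form of Corollary 1, now normalized as
$$\tilde W=\tfrac1{\sqrt2}\begin{pmatrix}W\\-W\end{pmatrix},\quad\tilde H=\tfrac1{\sqrt2}(H,\,-H),\quad T=T_+-T_-,\quad\lambda=\Lambda_+-\Lambda_- .$$
The factor and multiplier formulas in (4) then hold with the same $\eta$. MinMax has the same run, since all data and all arguments of the subproblems stay below $b$.

**Invariants.** Define
$$\varrho=\sigma_0\omega-\alpha t,\qquad\chi=\langle t/|t|,Te_2\rangle-s\eta\varsigma/4 .$$
We maintain the following conditions, where $C_1\ge1$ is a large absolute constant.

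- **(J1)** $(\tau/\eta,h/\eta)$ lies in a small fixed neighborhood $\mathcal B$ of $(3/4,1/4)$.
- **(J2)** $\lambda e_1=\varrho+O(\eta)$ and $\lambda e_2=\varsigma e_2/2-\alpha Te_2+O(\eta^2)$.
- **(J3)** $|\chi|\le5\kappa\eta$, $\ \sigma|\xi|\le7\kappa\eta$ and $|m|\ge\kappa\eta/2$.
- **(J4)** $1-2C_1\kappa^2\le\alpha q/\sigma_0\le1-\kappa^2/300$.
- **(J5)** $|\varrho|\le2$ and $1-3C_1\kappa^2\le\langle\omega,\varrho\rangle\le1-\kappa^2/400$.

For ReLU we also keep track of the two copies. In position $(2,2)$, the copy with sign $\varsigma$ has multiplier $1/2+O(\eta)$ and the other has multiplier 0. In position $(1,2)$, both multipliers are $O(\eta)$. In the first column, $\Lambda_-=0$.

Initialize with
$$\varrho=(1-\kappa^2/100)\omega,\quad\alpha q/\sigma_0=1-\kappa^2/100,\quad T_{22}=3\eta/4,\quad h=\eta/4,\quad\xi=\chi=0 .$$
For ReLU, take $T_\pm=\pm T/2$. In all cases, let the multiplier be minus the gradient of the loss. The conditions then hold, with $|m|=(3/4+o(1))\kappa\eta$. For Modulus, they also hold near this point.

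Under these conditions, $T_{12}=O(\kappa\eta)$, $u=\omega+o(1)$, and
$$z=\varsigma(\tau+\eta/2)+O(\kappa^2\eta),\qquad y=\chi+\tfrac34\kappa\eta\varsigma+o(\eta).\tag{S1}$$
Lemma 1 applies with $\delta=O(\eta/\sigma_0)$. If $\mathcal B$ and $\kappa$ are small, then $0.19\le\nu\le1/4$, $|z|\le1.3\eta$ and $|(W^+H^+)_{22}|\le0.4\eta$.

**Every iteration is a flip, and (J2) persists.** For Modulus, the argument $(W^+H^+)_{22}-\eta\lambda_{22}$ of the subproblem has sign $-\varsigma$. Optimality then gives (J2) with no error.

For ReLU with datum $1/2$, compare the two quadratic pieces. The minimizer is positive when the argument exceeds
$$(1-\sqrt{1+\eta})/2=-\eta/4+O(\eta^2),$$
and negative below this value. The copy with sign $\varsigma$ has argument at most $-0.3\eta+O(\eta^2)$. The other has argument at least $-0.2\eta$. So the copies exchange roles. In position $(1,2)$, $\Lambda_\pm^+=-\max(0,T_\pm^+)=O(\eta)$.

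The sum $T_+^++T_-^+$ equals $\eta$ times the change in $\Lambda_++\Lambda_-$. It is thus $O(\eta^2)$ in the second column and $O(\eta)$ in the first. Inserting $T_\pm^+=\pm T^+/2$, with these errors, into the optimality conditions gives (J2).

**Condition (J1).** Up to $O(\kappa^2)$, the pair $(\hat\tau,\hat h)=(\tau/\eta,h/\eta)$ follows the map
$$(\hat\tau,\hat h)\mapsto\Big(1-\frac{\hat z\hat w}{1+\hat w},\ \frac{\hat z^2\hat w}{(1+\hat w)^2}\Big),\qquad\hat z=\hat\tau+\frac12,\quad\hat w=\frac{\hat z^2\hat h}{(1+\hat h)^2}.$$
The point $(3/4,1/4)$ is fixed. In the coordinates $(\log\hat z,\log\hat h)$, the Jacobian there is
$$\begin{pmatrix}-0.52&-0.096\\3.2&0.36\end{pmatrix}.$$
Both eigenvalues have modulus $\sqrt{0.12}<1$. Take $\mathcal B$ to be a small ball in a norm for which the map contracts. It remains invariant for small $\kappa$.

**Condition (J3).** By (5), $\langle t/|t|,Ge_2\rangle=o(\eta)$. The vector $t/|t|$ changes by $o(\eta)$ per iteration. Using $T^+=T+\eta(\lambda^+-G)$, (J2) and $\varsigma^+=-\varsigma$, we find
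$$(1+\alpha\eta)\chi^+=\chi+\frac{s\varsigma^+}4\big(\eta-(1+\alpha\eta)\eta^+\big)+o(\eta^2).$$
The last two terms together have modulus at most $\kappa\eta^2$. Since $\rho^+\le\rho+1/4$ and $\alpha\ge1/2$,
$$\rho^+|\chi^+|\le\frac{\rho+1/4}{\rho+1/2}\big(\rho|\chi|+\kappa\eta\big)\le(1-\eta/5)(5\kappa+\kappa\eta)\le5\kappa .$$
By (S1), $|y|\le6\kappa\eta$, so (6) preserves $\sigma|\xi|\le7\kappa\eta$. Moreover,
$$m^+=y^+-y+\nu^2m+o(\eta),\qquad|y^+-y|=\tfrac32\kappa\eta+o(\eta),\qquad|m|\le13\kappa\eta .$$
Hence $|m^+|\ge(3/2-13/16-o(1))\kappa\eta\ge\kappa\eta^+/2$.

**Conditions (J4) and (J5).** By (J3), $\kappa/15\le|\beta|=O(\kappa)$. Equation (7) reads
$$q^+-q=\eta\Big(2-\gamma^2\Big(2+\beta^2\frac{1+\nu}\nu\Big)+o(1)\Big),\qquad\beta^2\frac{1+\nu}\nu\ge\frac{\kappa^2}{45}.$$
So $q$ decreases when $\gamma\ge1-\kappa^2/200$ and increases when $\gamma\le1-C_1\kappa^2$. Since $\gamma=\alpha q/\sigma_0+o(1)$, (J4) persists.

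Next, (J2) gives
$$(1+\alpha\eta)\varrho^+=\varrho+\alpha\eta\big(Ge_1+O(\eta)\big).$$
We have $\langle\omega,Ge_1\rangle=\gamma+o(1)$, so $Ge_1+O(\eta)$ lies in the convex set defined by (J5). Thus (J5) persists. The run is bounded.

**Distance to stationarity.** Let $A^*\in\mathcal S$ be at distance $\Delta\le1$ from a product $W^kH^k$ with $k\ge1$. Its multiplier is $O(1)$. Its leading singular pair is $(\omega,e_1)+o(1)$, mirrored in the ReLU case. Let $\lambda^*$ be that multiplier, compressed to the mirrored subspaces in the ReLU case. By (3),
$$\langle\omega,\lambda^*e_1\rangle=1+o(1).$$
The entries in the first column and its copies are far from the kinks, so $\lambda^*e_1=\varrho+O(\Delta)+o(1)$. By (J5), $\Delta\ge c\kappa^2$. This proves part 1.

**The adaptive rule.** Along the run, $\|R\|_F=\eta\|\Lambda^+-\Lambda\|_F=\eta(1+o(1))$. Conditions (J2), (J4) and (J5) give
$$u^\top(T^+-T)=\eta\big(O(\kappa^2),\ \pm\kappa/2+o(1)\big).$$
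The last statement of Lemma 1 then yields $\|D\|_F=\frac\kappa2\sqrt{\sigma_0/\alpha}\,(1+O(\kappa))$. For general $\mu$, the residual $R$ scales as $\mu$ and $D$ as $\mu^{3/2}$. Therefore
$$\frac{\|D\|_F}{\|R\|_F}=\frac{\rho\kappa}2\sqrt{\mu\sigma_0/\alpha}\,\big(1+O(\kappa)\big).$$
Choose $\rho_0=2/(\kappa\sqrt{\mu\sigma_0/\alpha})$, which exceeds $\rho_*$ for small $\mu$. The ratio stays in $(1/10,10)$, so the rule never changes $\rho$. ∎
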